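# Structural Learning of Gaussian Chain Graphs with Small Undirected Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a chain graph on $p$ vertices are exponential in a degree, a Markov blanket size or the node size of a separation tree. For Gaussian data we replace these quantities by the size $s$ of the largest undirected clique in the Markov equivalence class. Assume a strong faithfulness condition with margin $\lambda$, and variance inflation at most $\kappa$. Then the equivalence class can be recovered from a sample of size polynomial in $p\kappa/\lambda$, with $p^{3s+O(1)}(\kappa/\lambda)^2$ operations on the sample covariance matrix. The order of the exponent is optimal under the randomized exponential time hypothesis. No margin is needed if the covariance matrix is known exactly and the parameters are drawn at random with $p^{O(s)}$ bits; the running time is then again polynomial for fixed $s$. Independence tests alone cannot achieve such bounds, even for $s\le 2$. Our method turns the search for a $c$-separator into a subset sum problem on a separation tree.

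**Keywords:** chain graph; clique separator; computational complexity; decomposition; structural learning

## 1. Introduction

Chain graphs describe directed and symmetric relations among variables in one model, with Bayesian networks and Markov networks as the two extreme cases. We use the Markov property of Wermuth and Lauritzen (1990) and Frydenberg (1990). Lauritzen (1996) gives a general account.

Structural learning of chain graphs began with the exhaustive algorithm of Studený (1997). Ma et al. (2008) looked for a computationally feasible method by decomposing the problem along a separation tree. For directed acyclic graphs (DAGs), such a tree confines all tests to its nodes (Xie et al., 2006). Ma et al. found that this fails for chain graphs, where a separator may have to be assembled from several nodes. The cost of their LCD algorithm is therefore exponential both in the node size and in a vertex degree.

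Later methods include the inclusion optimal algorithm of Peña et al. (2014), the PC-like and Markov blanket algorithms of Javidian et al. (2020a,b), and the integer program of Kook and Mogensen (2026). To our knowledge, every published polynomial guarantee for unknown chain components needs a bound on degrees or blankets. Drton and Perlman (2008) take the dependence chain as known. Wang and Bhattacharyya (2022) treat a different Markov property, under conditions on the residual covariances. More is known for DAGs, where Franquesa Monés et al. (2026) obtained an exponent proportional to the largest undirected clique of the essential graph.

In this paper we show that a clique size also governs the learning of Gaussian chain graphs. We start from the non-local separators of Ma et al. The parts of such a separator cannot be recognized one at a time, but their effects on a concentration coefficient add up. This leads to three results, in which $s$ is the largest undirected clique size in the equivalence class.

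(a) Under a faithfulness margin $\lambda$ and a variance inflation bound $\kappa$, polynomially many observations and $p^{3s+O(1)}(\kappa/\lambda)^2$ operations suffice (Theorem 9). Degrees, parent sets, connectivity and treewidth are unrestricted, and $s$ need not be known.

(b) With the exact covariance matrix and random parameters of sufficient precision, polynomial time for fixed $s$ holds without any margin (Theorem 10).

(c) In the setting of (a), an exponent $o(s)$ is impossible under the randomized exponential time hypothesis (Theorem 11).

In particular, under the conditions of (a), every nontrivial restriction on the skeleton that is inherited by subgraphs makes learning polynomial.

Section 2 fixes notation. Section 3 gives the structural results and the algorithms, Section 4 determines their complexity, and Section 5 discusses limitations. Proofs are collected in the appendices.

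## 2. Definitions and Preliminaries

### 2.1 Graphical Model Terminology

Let $\mathcal G$ be a chain graph on $V$, with $p=|V|\ge2$. Its edges are *lines* $x-y$ and *arrows* $x\to y$. A route is *descending* if it follows lines and forward arrows, and no closed descending route contains an arrow. The *chain components* are the connected components formed by the lines. For a component $K$, $\mathrm{pa}(K)$ is the set of vertices that send an arrow into $K$.

Write $\mathrm{An}(A)$ for the set of vertices with a descending route to $A$, including $A$ itself. A set $W$ is *ancestral* if $\mathrm{An}(W)=W$. For such $W$, the *moral graph* $M(W)$ is the undirected graph on $W$ that joins $x$ and $y$ if they are adjacent in $\mathcal G$, or if $x,y\in\mathrm{pa}(K)$ for some component $K\subseteq W$. It is a subgraph of $M(V)$.

A set $S$ *$c$-separates* $A$ and $B$ exactly when it separates them in $M(\mathrm{An}(A\cup B\cup S))$ (Studený and Bouckaert, 1998). We say that a set $U\ni u,v$ *splits* $u,v$ if $U\setminus\{u,v\}$ $c$-separates $u$ and $v$. Thus an ancestral set $U$ splits $u,v$ if and only if they are non-adjacent in $M(U)$.

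A *complex* is an induced path $a\to w_1-\cdots-w_l\leftarrow b$ with $l\ge1$. Two chain graphs are Markov equivalent if and only if they have the same skeleton and complexes, that is, the same *pattern* (Frydenberg, 1990).

For an undirected graph $H$, let $H_A$ be the subgraph induced by $A$, let $\omega(H)$ be the clique number, and let $\mathrm{ne}(A)$ be the set of vertices outside $A$ with a neighbor in $A$.

**Definition 1.** The *undirected clique size* $s=s(\mathcal G)$ is the largest number of vertices that are pairwise joined by lines in some chain graph Markov equivalent to $\mathcal G$.

Clearly $s$ is at most the clique number of the skeleton. For instance, $s\le2$ if the skeleton is bipartite, however large the cliques of $M(V)$ are.

### 2.2 Gaussian Models

Let $\mathcal N(\mathcal G)$ be the set of centered nonsingular Gaussian distributions that are Markovian with respect to $\mathcal G$. It has one parameter for each vertex and each edge. Let $\Theta_{xy}$ be the corresponding parameter if $y=x$, $y-x$ or $y\to x$, and zero otherwise. Let $\Delta$ be the block diagonal part of $\Theta$ with respect to the chain components. The covariance matrices in the model are exactly

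$$\Sigma=\Theta^{-1}\Delta\,\Theta^{-\top},\qquad \Delta\text{ positive definite}. \tag{1}$$

See Wermuth (1992) and Peña (2011). The latter also proves that $\mathcal N(\mathcal G)$ contains a distribution faithful to $\mathcal G$.

For distinct $u,v\in U$, put

$$\phi_{uv}(U)=\big((\Sigma_{UU})^{-1}\big)_{uv}.$$

This vanishes if and only if $X_u$ and $X_v$ are independent given $X_{U\setminus\{u,v\}}$.

**Definition 2.** Let $0<\lambda\le1\le\kappa$. A distribution $P\in\mathcal N(\mathcal G)$ is *$(\lambda,\kappa)$-admissible* if

1. $1/\kappa\le\operatorname{var}(X_v\mid X_{V\setminus\{v\}})$ and $\operatorname{var}(X_v)\le1$ for all $v$;
2. $|\operatorname{corr}(X_u,X_v\mid X_S)|\ge\lambda$ whenever $u,v$ are adjacent in $M(V)$ and are not $c$-separated by $S$.

For standardized variables, condition 1 bounds the variance inflation factors. Condition 2 is strong faithfulness (Kalisch and Bühlmann, 2007; Uhler et al., 2013), imposed only on the edges of the moral graph.

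### 2.3 Separation Trees

A *separation tree* (Ma et al., 2008) is a tree whose nodes are vertex sets covering $V$. The intersection of two neighboring nodes must $c$-separate the remaining vertices on one side from those on the other.

We use a particular kind. A *minimal triangulation* of a graph $H$ is an edge-minimal chordal supergraph on the same vertices. It can be found in $O(p^3)$ time (Rose et al., 1976). Let $\mathcal T(H)$ be a junction tree of its maximal cliques, of which there are at most $p$. For ancestral $W$, the tree $\mathcal T(M(W))$ is a separation tree for $\mathcal G_W$ (Ma et al., 2008, Theorem 5). Its nodes may be arbitrarily large.

**Definition 3.** A nonempty vertex set $L$ is *detachable* in $H$ if $H_L$ is connected and $\mathrm{ne}(L)$ is complete. A family of sets is *apart* if its members are pairwise disjoint and no edge joins two different members.

Sets with complete boundaries are familiar from collapsibility (Asmussen and Edwards, 1983). Xu et al. (2011) used complete separators to learn DAGs.

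**Example 1.** Let $V=\{u,v\}\cup R$. For $A\subseteq R$, let $\mathcal G^A$ have the edges $u-w-v$ for $w\in A$ and $u\to w\leftarrow v$ for $w\in R\setminus A$. These graphs have distinct patterns and $s\le2$. They share a separation tree with nodes $\{u,v,w\}$, $w\in R$.

In each of them, two subsets of $R$ are $c$-separated by $S$ exactly when $u,v\in S$. The only other separation is that of $u$ and $v$ by $S=A$. A negative answer to an independence query therefore rules out at most one graph. Any method that always identifies the pattern from such queries needs $2^{p-2}-1$ of them in the worst case.

## 3. Structural Learning of Chain Graphs

We first state the structural results. We then describe an outer algorithm that refines an ordering of blocks, and two versions of the separator search that it calls.

### 3.1 Theoretical Results

An *ancestral chain* is a strictly increasing sequence $\emptyset=W_0\subset W_1\subset\cdots\subset W_k=V$ of ancestral sets. Its *blocks* are $B_i=W_i\setminus W_{i-1}$.

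Its *block graph* $\widehat{\mathcal G}$ consists, for each $i$, of the edges of $M(W_i)$ that have an end in $B_i$. Such an edge is drawn as a line if both ends lie in $B_i$, and as an arrow into $B_i$ otherwise. It is a *spurious edge of $B_i$* if its ends are non-adjacent in $\mathcal G$. Every adjacency of $\mathcal G$ is present in $\widehat{\mathcal G}$.

**Proposition 4.** *If an ancestral chain has no spurious edge, its block graph is Markov equivalent to $\mathcal G$.*

This is a form of the merging of components studied by Studený et al. (2009). It makes a separate complex recovery stage unnecessary. The next theorem shows that, as long as spurious edges remain, one of them has a separator of a special shape.

**Theorem 5.** *Suppose that $B_i$ has a spurious edge, and put $W=W_i$ and $H=M(W)$. Then there are a spurious edge $uv$ of $B_i$ and a nonempty set $D\subseteq B_i\setminus\{u,v\}$ such that:*

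1. *$W\setminus D$ is ancestral and splits $u,v$.*
2. *The connected components $L_1,\dots,L_r$ of $H_D$ are detachable in $H$, and $u,v\in\mathrm{ne}(L_j)$ for all $j$.*
3. *Every edge of $H$ with an end in $D$ is an edge of $\mathcal G$. In some graph $\mathcal G^\circ$ Markov equivalent to $\mathcal G$, those inside $D$ are lines and the others are arrows into $D$.*

*In particular, $\omega(H_{L_j})\le\min\{s,\omega(H_{B_i})\}$ for all $j$.*

The number $r$ of pieces is unbounded, so we cannot try all combinations. Instead, for fixed $W,u,v$, we give each set $L\subseteq W\setminus\{u,v\}$ the weight

$$\gamma(L)=\phi_{uv}(W)-\phi_{uv}(W\setminus L).$$

**Proposition 6.** *Let $P\in\mathcal N(\mathcal G)$ and let $W$ be ancestral. If $L_1,\dots,L_r\subseteq W\setminus\{u,v\}$ are apart in $M(W)$, then*

$$\phi_{uv}\Big(W\setminus\bigcup_jL_j\Big)=\phi_{uv}(W)-\sum_j\gamma(L_j). \tag{2}$$

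The possible pieces can be listed, even when $H$ has exponentially many cliques. Let $\mathcal T_L$ be the set of nodes of $\mathcal T(H)$ that meet $L$.

**Proposition 7.** *Let $H$ be an undirected graph with at most $p$ vertices, and let $1\le t\le p$.*

1. *For detachable $L$, the set $\mathcal T_L$ is a subtree. Two detachable sets are apart if and only if their subtrees are disjoint.*
2. *In time $p^{3t+O(1)}$ one can compute a family $\mathrm{List}(H,t)$ of at most $(p+1)^{2t+1}$ detachable sets that includes every detachable $L$ with $\omega(H_L)\le t$.*

The last result allows the search to be relaxed to a linear program.

**Theorem 8.** *Let $W,H,u,v,D$ be as in Theorem 5, and let $\mathcal L$ be a family of detachable sets $L$ with $u,v\in\mathrm{ne}(L)$. Suppose that real numbers $z_L\ge0$ satisfy*

$$\phi_{uv}(W)=\sum_{L\in\mathcal L}z_L\gamma(L)\quad\text{for every distribution in }\mathcal N(\mathcal G). \tag{3}$$

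*Then $\sum_{L\ni y}z_L\ge1$ for every $y\in D$.*

### 3.2 Block Refinement

Algorithm 1 calls a routine $\mathrm{Search}(W,u,v,\mathcal L)$, which either fails or returns a set. It must meet two requirements.

- **(S1)** Any set returned is a subset of $W$ that splits $u,v$.
- **(S2)** A set is returned if $W,u,v$ are as in Theorem 5 and $\mathcal L$ includes $L_1,\dots,L_r$.

**Algorithm 1: Block Refinement**

*Input:* a routine Search; answers to whether $U$ splits $u,v$, for ancestral $U$ and for edges $uv$ of $M(V)$.
*Output:* a chain graph Markov equivalent to $\mathcal G$.

1. Set $t=1$ and start with the chain $\emptyset\subset V$.
2. Compute the graphs $M(W_i)$ and the block graph $\widehat{\mathcal G}$.
3. For each $i$ and each edge $uv$ of $M(W_i)$ with $v\in B_i$, call $\mathrm{Search}(W_i,u,v,\mathcal L)$ with $\mathcal L=\{L\in\mathrm{List}(M(W_i),t):u,v\in\mathrm{ne}(L)\}$. If all calls fail, go to line 6.
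4. Take a call that returned a set $U$. While $U\cup\{w\}$ splits $u,v$ for some $w\in W_i\setminus U$, add $w$ to $U$.
5. Insert $U\cup W_{i-1}$ into the chain between $W_{i-1}$ and $W_i$. Go to line 2.
6. If $\omega(\widehat{\mathcal G}_{B_i})\le t$ for all $i$, output $\widehat{\mathcal G}$. Otherwise increase $t$ by one and go to line 2.

**Remarks on Algorithm 1**

1. The value of $s$ is not an input. We show that the algorithm stops with $t\le s$.
2. The pattern of the output can be extracted in polynomial time (Ma et al., 2008, Section 4.2).
3. Chains of ancestral sets were used for DAGs by Shiragur et al. (2024) and Franquesa Monés et al. (2026), who build them upward from the sources.

### 3.3 Separator Search from a Sample

Put $\eta=\lambda/(4p)$. Let $\hat\phi_{uv}(U)$ be computed from the sample covariance matrix $\hat\Sigma=n^{-1}\sum_jX^{(j)}X^{(j)\top}$ and rounded to the nearest multiple of $\eta$. Define $\hat\gamma$ from $\hat\phi$. In Algorithm 1, we declare that $U$ splits $u,v$ when $|\hat\phi_{uv}(U)|<\lambda/2$.

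Below, $\oplus$ denotes the sumset, and an empty sumset is $\{0\}$.

**Algorithm 2: Search by Dynamic Programming**

*Input:* $W,u,v,\mathcal L$, the matrix $\hat\Sigma$ and $\lambda$.

1. Root $\mathcal T(M(W))$. For $L\in\mathcal L$, let $\mathrm{top}(L)$ be the node of $\mathcal T_L$ nearest the root. Let $\mathrm{out}(L)$ be the set of nodes outside $\mathcal T_L$ whose parent lies in $\mathcal T_L$.
2. For each node $Q$, from the leaves upward, compute
$$F(Q)=\Big(\bigoplus_{Q'\text{ child of }Q}F(Q')\Big)\ \cup\bigcup_{L:\,\mathrm{top}(L)=Q}\Big(\{\hat\gamma(L)\}\oplus\bigoplus_{Q'\in\mathrm{out}(L)}F(Q')\Big).$$
With each value, store one family of sets that produces it.
3. If some $a\in F(\text{root})$ satisfies $|\hat\phi_{uv}(W)-a|<\lambda/2$, return $W$ minus the union of its family. Otherwise fail.

Line 2 is the usual subset sum recursion, run on a tree. Milanič and Monnot (2009) give related algorithms for independent sets of prescribed weight.

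**Example 1 (continued).** Let $A\ne R$ and $\Omega=\Sigma^{-1}$. For $W=V$, the candidates for $uv$ are the singletons $\{w\}$, $w\in R$, with $\gamma(\{w\})=\Omega_{uw}\Omega_{wv}/\Omega_{ww}$. Under the margin condition, $R\setminus A$ is the only subset whose weights sum to $\Omega_{uv}$. Algorithm 2 finds it, and the refined chain $\emptyset\subset A\cup\{u,v\}\subset V$ has block graph $\mathcal G^A$.

### 3.4 Separator Search without a Margin

For random parameters the margin can be very small (Uhler et al., 2013). If $\Sigma$ is rational and known exactly, we use a different search. We now declare that $U$ splits $u,v$ when $\phi_{uv}(U)=0$.

**Algorithm 3: Search by Lattice Reduction**

*Input:* $W,u,v,\mathcal L$ and the matrix $\Sigma$.

1. Compute an LLL-reduced basis $b_1,b_2,\dots$ of the lattice
$$\Lambda=\Big\{(y_0,y)\in\mathbb Z\times\mathbb Z^{\mathcal L}:\ y_0\,\phi_{uv}(W)=\sum_Ly_L\gamma(L)\Big\}.$$
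2. Let $j$ be the last index whose Gram–Schmidt vector satisfies $\|b_j^*\|\le\sqrt p$. Fail if there is none.
3. Minimize $\sum_L|L|z_L$ over real $z\ge0$ with $(1,z)\in\operatorname{span}(b_1,\dots,b_j)$. Fail if this is infeasible.
4. Put $U=W\setminus\bigcup\{L:z_L>0\}$. Return $U$ if $\phi_{uv}(U)=0$. Otherwise fail.

Lattice reduction was applied to random subset sums by Lagarias and Odlyzko (1985) and Frieze (1986), and to regression by Zadik and Gamarnik (2018). Our weights are not independent, and the model may force linear relations among them. Lines 1 and 2 therefore recover a space of identities. Theorem 8 then singles out $D$ within that space.

## 4. Computational Complexity Analysis

### 4.1 Upper Bounds

**Theorem 9.** *Let $\mathcal G$ be any chain graph, let $P\in\mathcal N(\mathcal G)$ be $(\lambda,\kappa)$-admissible, and let $0<\alpha<1$. Suppose that we are given $\lambda$ and*

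$$n\ge10^4\,(p\kappa/\lambda)^2\,\big(p+\ln(2/\alpha)\big)$$

*independent observations from $P$. With probability at least $1-\alpha$, Algorithms 1 and 2 output a chain graph Markov equivalent to $\mathcal G$, using at most*

$$p^{3s+O(1)}(\kappa/\lambda)^2$$

*arithmetic operations after $\hat\Sigma$ is formed. If $\mathcal G$ has a separation tree with nodes of size at most $m$, the count is also at most $4^mp^{O(1)}(\kappa/\lambda)^2$.*

**Theorem 10.** *Let $\mathcal G$ be any chain graph and put $N=(p+1)^{2s+1}$. Draw the parameters in (1) independently, each uniformly from a set of at least $2^{3N^2}$ rationals of bit length at most $b$. Assume that $\Delta$ is positive definite for every outcome. With probability at least $1-2^{-p}$, Algorithms 1 and 3, given the exact $\Sigma$, output a chain graph Markov equivalent to $\mathcal G$ in $(p^sb)^{O(1)}$ bit operations.*

The sets may be grids in small intervals around any given parameter point. Theorem 10 thus applies to a slight random perturbation of any distribution in the model.

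### 4.2 Optimality of the Exponent

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c\nu})$.

In the next theorem, the learner is given $\lambda$ and may request any entry of $\Sigma$ to accuracy $2^{-b}$ at cost $b$. Such access also lets it simulate observations to any finite precision.

**Theorem 11.** *Assume rETH, and let $f$ be any computable function. No randomized algorithm recovers the pattern of every chain graph $\mathcal G$, from every $(\lambda,2)$-admissible $P\in\mathcal N(\mathcal G)$, with probability at least $2/3$ in time $f(s)(p/\lambda)^{o(s)}$.*

**Corollary 12.** *Let $\mathcal F$ be a class of undirected graphs closed under isomorphism and subgraphs. Consider $(\lambda,\kappa)$-admissible distributions of chain graphs with skeleton in $\mathcal F$. If $\mathcal F$ omits some graph, the pattern can be learned with time and sample size polynomial in $p\kappa/\lambda$. If $\mathcal F$ omits no graph, this is impossible under rETH.*

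Indeed, a class that omits a graph on $h$ vertices has $s<h$ throughout, so Theorem 9 applies. The second statement follows from Theorem 11.

### 4.3 Comparison with Earlier Algorithms

The skeleton stage of LCD has one term exponential in the node size $m$ and one exponential in a degree $d$ (Ma et al., 2008, Section 4.1). The second bound of Theorem 9 removes the dependence on $d$, and the first also removes the dependence on $m$. For a complete bipartite skeleton with equal sides, $m$, $d$ and all Markov blankets have size at least $p/2$, whereas $s\le2$.

For DAGs, the algorithm of Franquesa Monés et al. (2026) uses independence tests only, and its clique parameter is at most ours. We do not improve on it when the graph is known to be a DAG. Example 1 shows that no test-based algorithm has a comparable guarantee for chain graphs.

## 5. Discussion

Under the assumptions of Theorem 9 or Theorem 10, the non-local separators of Ma et al. (2008) can be found efficiently. The separation tree organizes a sum, and its nodes no longer need to be small.

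The results have limitations. The margin condition is restrictive, and Theorem 9 needs $n>p$. Theorem 10 concerns computation from exact moments and gives no polynomial sample bound. The lower bound applies to the setting of Theorem 9 only. We have not optimized the polynomial factors or carried out simulations.

Proposition 4, Theorem 5 and Proposition 7 are purely graphical. They can be combined with any dependence measure that satisfies (2) and vanishes exactly at the separations. Obtaining sample guarantees in this way for discrete models with large parent sets remains open.

## References

Asmussen S, Edwards D. Collapsibility and response variables in contingency tables. Biometrika 1983;70:567–578.

Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. J Comput Syst Sci 2006;72:1346–1367.

Cygan M, et al. Parameterized Algorithms. Springer; 2015.

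Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. Elsevier; 2001.

Dempster AP. Covariance selection. Biometrics 1972;28:157–175.

Drton M, Perlman M. A SINful approach to Gaussian graphical model selection. J Stat Plan Infer 2008;138:1179–1200.

Feder T, Hell P, Klein S, Motwani R. List partitions. SIAM J Discrete Math 2003;16:449–478.

Franquesa Monés M, Zhang J, Uhler C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844; 2026.

Frieze AM. On the Lagarias–Odlyzko algorithm for the subset sum problem. SIAM J Comput 1986;15:536–539.

Frydenberg M. The chain graph Markov property. Scand J Statist 1990;17:333–353.

Javidian MA, Valtorta M, Jamshidi P. Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037; 2020a.

Javidian MA, Valtorta M, Jamshidi P. Learning LWF chain graphs: a Markov blanket discovery approach. UAI; 2020b.

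Kalisch M, Bühlmann P. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. J Mach Learn Res 2007;8:613–636.

Kook L, Mogensen SW. Exact graph learning via integer programming. arXiv:2601.20589; 2026.

Lagarias JC, Odlyzko AM. Solving low-density subset sum problems. J ACM 1985;32:229–246.

Lauritzen SL. Graphical Models. Clarendon Press; 1996.

Lenstra AK, Lenstra HW, Lovász L. Factoring polynomials with rational coefficients. Math Ann 1982;261:515–534.

Ma Z, Xie X, Geng Z. Structural learning of chain graphs via decomposition. J Mach Learn Res 2008;9:2847–2880.

Milanič M, Monnot J. The exact weighted independent set problem in perfect graphs and related classes. Electron Notes Discrete Math 2009;35:317–322.

Peña JM. Faithfulness in chain graphs: the Gaussian case. AISTATS; 2011. arXiv:1008.2277.

Peña JM, Sonntag D, Nielsen J. An inclusion optimal algorithm for chain graph structure learning. AISTATS; 2014.

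Rose DJ, Tarjan RE, Lueker GS. Algorithmic aspects of vertex elimination on graphs. SIAM J Comput 1976;5:266–283.

Schrijver A. Theory of Linear and Integer Programming. Wiley; 1986.

Schwartz JT. Fast probabilistic algorithms for verification of polynomial identities. J ACM 1980;27:701–717.

Shiragur K, Zhang J, Uhler C. Causal discovery with fewer conditional independence tests. ICML; 2024.

Studený M. A recovery algorithm for chain graphs. Int J Approx Reasoning 1997;17:265–293.

Studený M, Bouckaert RR. On chain graph models for description of conditional independence structures. Ann Statist 1998;26:1434–1495.

Studený M, Roverato A, Štěpánová Š. Two operations of merging and splitting components in a chain graph. Kybernetika 2009;45:208–248.

Tarjan RE. Decomposition by clique separators. Discrete Math 1985;55:221–232.

Uhler C, Raskutti G, Bühlmann P, Yu B. Geometry of the faithfulness assumption in causal inference. Ann Statist 2013;41:436–463.

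Valiant LG, Vazirani VV. NP is as easy as detecting unique solutions. Theor Comput Sci 1986;47:85–93.

Wang Y, Bhattacharyya A. Identifiability of linear AMP chain graph models. AAAI; 2022.

Wermuth N. On block-recursive linear regression equations. Rev Bras Probab Estat 1992;6:1–56.

Wermuth N, Lauritzen SL. On substantive research hypotheses, conditional independence graphs and graphical chain models. J R Statist Soc B 1990;52:21–50.

Xie X, Geng Z, Zhao Q. Decomposition of structural learning about directed acyclic graphs. Artif Intell 2006;170:422–439.

Xu PF, Guo J, Tang ML. Structural learning for Bayesian networks by testing complete separators in prime blocks. Comput Stat Data Anal 2011;55:3135–3147.

Zadik I, Gamarnik D. High dimensional linear regression using lattice basis reduction. NeurIPS; 2018.

## Appendix A. Proofs of Theoretical Results

**Lemma 13.** *A path that begins with a forward arrow and ends with a backward arrow has a subpath $x\to w_1-\cdots-w_l\leftarrow y$ with $l\ge1$.*

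**Proof.** Take the first backward arrow and the last forward arrow before it. ∎

### Proof of Proposition 4

The two graphs have the same skeleton. Since every $W_i$ is ancestral, edges between different blocks point to the later block in both graphs.

Let $a\to w_1-\cdots-w_l\leftarrow b$ be a complex of $\mathcal G$. The vertices $w_j$ lie in one block $B_i$, and $a,b$ are adjacent in $M(W_i)$. If $a$ or $b$ were in $B_i$, the edge $ab$ would be spurious. Hence both lie in $W_{i-1}$, and the path is a complex of $\widehat{\mathcal G}$.

Conversely, a complex of $\widehat{\mathcal G}$ is an induced path of $\mathcal G$ with the same two end arrows. By Lemma 13 it has a subpath that is a complex of $\mathcal G$, and hence of $\widehat{\mathcal G}$. The path has only two arrows in $\widehat{\mathcal G}$, so this subpath is the whole path. ∎

### Proof of Theorem 5

For a spurious edge $xy$ of $B_i$, let $D_{xy}$ be the set of vertices of $W$ that can be reached by a descending route from a component $K\subseteq W$ with $x,y\in\mathrm{pa}(K)$. This set is nonempty. It contains neither $x$ nor $y$, since no closed descending route contains an arrow. It lies in $B_i$, because one of $x,y$ is outside the ancestral set $W_{i-1}$.

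Choose a spurious edge $uv$ of $B_i$ for which $D=D_{uv}$ has the least size.

*Part 1.* The set $D$ is closed under descending routes within $W$, so $W\setminus D$ is ancestral. No component in $W\setminus D$ has both $u$ and $v$ as parents. Hence $u,v$ are non-adjacent in $M(W\setminus D)$.

*Part 3.* Suppose that $xy$ is an edge of $H$ but not of $\mathcal G$, with $x\in D$. Then $xy$ is a spurious edge of $B_i$. Every vertex of $D_{xy}$ is reached by a descending route from $x$, so $D_{xy}\subseteq D\setminus\{x\}$. This contradicts the choice of $uv$.

Now form another ancestral chain. Add the chain components of $W\setminus D$ one at a time in a topological order, then $D$ as a single block, and then the components outside $W$ in a topological order. A component added by itself contains no parent of any component added so far, so its block has no spurious edge. The block $D$ has none by the preceding paragraph. By Proposition 4, the block graph of this chain serves as $\mathcal G^\circ$.

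*Part 2.* Let $L$ be a connected component of $H_D$. Any vertex of $L$ is reached by a route inside $D$ from a chain component $K$ with $u,v\in\mathrm{pa}(K)$. Thus $K\subseteq L$, and $u,v\in\mathrm{ne}(L)$.

Let $a,b\in\mathrm{ne}(L)$ be distinct. Both lie in $W\setminus D$. Take a shortest path in $H$ from $a$ to $b$ whose interior is nonempty and contained in $L$. It has no chord except possibly $ab$. Its edges belong to $\mathcal G$ by part 3, and its end edges are arrows into $L$ by part 1.

Lemma 13 gives a subpath $x\to w_1-\cdots-w_l\leftarrow y$ in $\mathcal G$. The vertices $x,y$ are parents of one component in $W$, so $xy$ is a chord in $H$. Therefore $\{x,y\}=\{a,b\}$, and $a,b$ are adjacent in $H$. This proves that $\mathrm{ne}(L)$ is complete.

The final inequality follows from part 3 and $D\subseteq B_i$. ∎

### Proof of Proposition 6

Let $\Omega=(\Sigma_{WW})^{-1}$. For $L\subseteq W\setminus\{u,v\}$, the Schur complement formula gives

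$$\gamma(L)=\Omega_{uL}(\Omega_{LL})^{-1}\Omega_{Lv}. \tag{4}$$

The matrix $\Omega$ vanishes on the non-edges of $M(W)$. Its restriction to $\bigcup_jL_j$ is therefore block diagonal, and (4) gives $\gamma(\bigcup_jL_j)=\sum_j\gamma(L_j)$. ∎

### Proof of Proposition 7

The first step is the standard fact that minimal triangulations respect clique separators (Tarjan, 1985). The counting step is the sparse–dense partition argument of Feder et al. (2003).

*Part 1.* Let $H^+$ be the minimal triangulation. Let $L$ be detachable, put $C=\mathrm{ne}(L)$, and let $R$ be the set of remaining vertices. Delete from $H^+$ all edges between $L$ and $R$. The result still contains $H$.

It is also chordal. A cycle that meets both $L$ and $R$ has two non-consecutive vertices in the complete set $C$. Any other cycle keeps its chords from $H^+$. By minimality no edge was deleted, so

$$Q\subseteq L\cup C\quad\text{for all }Q\in\mathcal T_L. \tag{5}$$

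The nodes that contain a given vertex form a subtree, and adjacent vertices share a node. Hence $\mathcal T_L$ is a subtree, and two sets that are not apart have intersecting subtrees. If $L'$ is apart from $L$, it misses $L\cup C$, so the subtrees are disjoint by (5).

*Part 2.* The subtrees $\mathcal T_L$ and $\mathcal T_{\{c\}}$, $c\in C$, intersect pairwise. By the Helly property of subtrees, they share a node $Q$. By (5),

$$C\subseteq Q,\qquad \emptyset\ne Q\setminus C\subseteq L. \tag{6}$$

For a vertex set $Y$, let $\mathcal K(Y)$ be the family of sets $C\subseteq Y$ that are complete in $H$ and satisfy $\omega(H_{Y\setminus C})\le t$. If $C,C'\in\mathcal K(Y)$, then $C\setminus C'$ is a complete subset of $Y\setminus C'$. So $|C\setminus C'|\le t$, and likewise $|C'\setminus C|\le t$. It follows that $|\mathcal K(Y)|\le(p+1)^{2t}$.

Every member of $\mathcal K(Y\cup\{y\})$ has the form $C$ or $C\cup\{y\}$ with $C\in\mathcal K(Y)$. We can thus compute $\mathcal K(Q)$ for each node $Q$ by adding one vertex at a time. Each candidate is checked against the complete sets of size $t+1$, which are listed beforehand by extending smaller complete sets. The total time is $p^{3t+O(1)}$.

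For every node $Q$ and every $C\in\mathcal K(Q)$ other than $Q$, choose a vertex of $Q\setminus C$ and put its connected component in $H-C$ on the list. The boundary of this component lies in $C$, so it is detachable. The list has at most $p(p+1)^{2t}$ members. By (6), it includes every detachable $L$ with $\omega(H_L)\le t$. ∎

### Proof of Theorem 8

Fix a component $L_j$ of $H_D$. Call a path $(u,x_1,\dots,x_l,v)$ of $H$ a *bridge* if its interior $I=\{x_1,\dots,x_l\}$ is nonempty and lies in $L_j$. Bridges exist by part 2 of Theorem 5. We claim that every bridge satisfies

$$\sum_{L\supseteq I}z_L=1. \tag{7}$$

In $\mathcal G^\circ$, the bridge reads $u\to x_1-\cdots-x_l\leftarrow v$. Delete all other edges of $\mathcal G^\circ$, and take a Gaussian distribution faithful to what remains. It belongs to $\mathcal N(\mathcal G^\circ)=\mathcal N(\mathcal G)$ and has $\phi_{uv}(W)\ne0$. Off the diagonal, its concentration matrix on $W$ is supported on the bridge and the pair $uv$.

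For this distribution, (4) gives $\gamma(L)=0$ unless $L\supseteq I$. If $L\supseteq I$, then $\phi_{uv}(W\setminus L)=0$, so $\gamma(L)=\phi_{uv}(W)$. Substituting in (3) proves (7).

Now let $y\in L_j$. Take a shortest path $y_0,\dots,y_q=y$ in $H_{L_j}$ that starts in the interior $I$ of some bridge. None of $y_1,\dots,y_q$ lies on a bridge, so none is adjacent to both $u$ and $v$.

Suppose that $L\in\mathcal L$ contains $y_h$ but not $y_{h+1}$. Then $y_{h+1},u,v$ all lie in the complete set $\mathrm{ne}(L)$, which is a contradiction. Hence every $L\in\mathcal L$ that contains $I$ also contains $y$. The theorem follows from (7) and $z\ge0$. ∎

### Proof of Theorem 11

We first encode a clique as a separator, using covariance selection (Dempster, 1972).

**Lemma 14.** *Let $\Gamma$ be a $k$-partite graph on $R$, with $|R|\ge k\ge2$. Put $V=R\cup\{u,v\}$, $p=|V|$ and $\epsilon=1/(10p^3)$. There is a covariance matrix $\Sigma$, computable from $\Gamma$ and $k$ to accuracy $2^{-b}$ in time polynomial in $p$ and $b$, with the following property.*

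*If $\Gamma$ has exactly one $k$-clique $Q$, then $N(0,\Sigma)$ is $(\epsilon^3,2)$-admissible for a chain graph $\mathcal G$ with $s\le k+1$. Moreover, $u\to w\leftarrow v$ is a complex of $\mathcal G$ exactly when $w\in R\setminus Q$.*

**Proof.** Obtain $H$ from $\Gamma$ by joining $u$ and $v$ to each other and to all of $R$. Put $\tau=k\epsilon^2/(1+(k-1)\epsilon)\le\epsilon$.

*The matrix.* Let $\mathcal E$ be the set of symmetric matrices $E$ that have zero diagonal, $E_{uv}=\tau$, entries $\epsilon$ on the other edges of $H$, and entries in $[-\epsilon,\epsilon]$ on the non-edges. Write

$$(I+E)^{-1}=I-E+\Psi(E),\qquad \Psi(E)=\sum_{j\ge2}(-E)^j.$$

In the maximum entry norm, for $E,E'\in\mathcal E$,

$$\|\Psi(E)\|\le\sum_{j\ge2}p^{j-1}\epsilon^j\le2p\epsilon^2,$$

$$\|\Psi(E)-\Psi(E')\|\le\sum_{j\ge2}j(p\epsilon)^{j-1}\|E-E'\|\le\tfrac12\|E-E'\|.$$

The map that replaces the non-edge entries of $E$ by those of $\Psi(E)$ is therefore a contraction of $\mathcal E$. Let $E$ be its fixed point and put $\Sigma=I+E$. Iteration with rounding computes $\Sigma$ in the stated time.

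The inverse $\Sigma^{-1}$ vanishes on the non-edges of $H$, and the entries of $E$ there have absolute value at most $2p\epsilon^2$. The eigenvalues of $\Sigma$ are at least $1-p\epsilon\ge1/2$. This gives condition 1 of Definition 2 with $\kappa=2$.

*The graph.* Let $\mathcal G$ have the edges of $H$ other than $uv$. Draw those from $Q\cup\{u,v\}$ to $R\setminus Q$ as arrows, and all others as lines. Then $s\le k+1$, the statement about complexes holds, and $M(V)\subseteq H$. For $S\subseteq R$,

$$\operatorname{cov}(X_u,X_v\mid X_S)=\tau-\epsilon^2g(S),\qquad g(S)=\mathbf 1^\top(\Sigma_{SS})^{-1}\mathbf 1.$$

Since $Q$ is a clique, $\epsilon^2g(Q)=\tau$. So the concentration matrix of the marginal on $Q\cup\{u,v\}$ vanishes at $uv$. The conditional distribution of the other variables is given by the rows of $\Sigma^{-1}$ indexed by $R\setminus Q$, which vanish on the non-edges. Hence $\Sigma$ has the form (1) for $\mathcal G$.

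*The margin.* Let $e(S)$ be the number of edges of $\Gamma_S$. The bound on $\Psi$ also holds for principal submatrices of $E$, so

$$\big|g(S)-|S|+2\epsilon\,e(S)\big|\le4p^3\epsilon^2=0.4\,\epsilon.$$

Therefore

$$\epsilon^{-2}\operatorname{cov}(X_u,X_v\mid X_S)=(k-|S|)-2\epsilon\Big(\tbinom k2-e(S)\Big)+\xi,\qquad|\xi|\le0.8\,\epsilon.$$

If $|S|\ne k$, the right side has absolute value at least $1/2$. If $|S|=k$ and $S\ne Q$, then $e(S)<\binom k2$, and the absolute value is at least $\epsilon$.

For any other edge $xy$ of $H$ and any conditioning set $S$,

$$\operatorname{cov}(X_x,X_y\mid X_S)=\epsilon-E_{xS}(\Sigma_{SS})^{-1}E_{Sy}\ge\epsilon-2p\epsilon^2\ge\epsilon^3.$$

Conditional variances are at most one, so all these partial correlations have absolute value at least $\epsilon^3$. The only case left out is $u,v$ given $Q$, which is a $c$-separation. ∎

We now prove the theorem. Under rETH, no randomized algorithm decides in time $h(k)\nu^{o(k)}$, with $h$ computable, whether a $k$-partite graph on $\nu$ vertices with a given partition has a $k$-clique. This follows from the deterministic reduction of Chen et al. (2006); see also Cygan et al. (2015, Chapter 14).

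We isolate a clique in the manner of Valiant and Vazirani (1986). Put $\ell=\lceil\log_2\nu\rceil+1$. For each part in turn, choose $j$ uniformly from $\{1,\dots,\ell\}$ and keep each vertex of the part independently with probability $2^{-j}$.

Suppose that $a\ge1$ vertices of the current part lie in surviving $k$-cliques. With probability $1/\ell$ we have $2a\le2^j<4a$. In that case exactly one of the $a$ vertices is kept with probability $a2^{-j}(1-2^{-j})^{a-1}\ge1/8$. So, if a $k$-clique exists, exactly one survives all parts with probability at least $(8\ell)^{-k}$.

Suppose that a learner as in the theorem exists. We may take its time bound to be nondecreasing in $s$. Run it on the matrix of Lemma 14 for the surviving graph, with $\lambda=10^{-3}p^{-9}$, and stop it at its time bound for $s=k+1$. Read a set $Q$ from its output, and accept only if $Q$ is a $k$-clique.

Repeating this $O((8\ell)^k)$ times decides the clique problem with bounded error. Since $(8\ell)^k\le h_1(k)\nu$ for a computable $h_1$, the total time is $h(k)\nu^{o(k)}$. This contradicts rETH. ∎

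## Appendix B. Proofs for Correctness of the Algorithms

**Lemma 15.** *Under (S1), the set inserted in line 5 of Algorithm 1 is ancestral and lies strictly between $W_{i-1}$ and $W_i$.*

**Proof.** Let $U$ be the set at the end of line 4, and suppose that $w\in\mathrm{An}(U)\setminus U$. Then $w\in W_i$ and $\mathrm{An}(U\cup\{w\})=\mathrm{An}(U)$. Separation in the fixed undirected graph $M(\mathrm{An}(U))$ is preserved when the separator grows. So $U\cup\{w\}$ splits $u,v$, and line 4 would not have stopped. Hence $U$ is ancestral, and so is $U\cup W_{i-1}$.

This union contains $v\notin W_{i-1}$. Since $U$ splits $u,v$, they are non-adjacent in $\mathcal G$. They are adjacent in $M(W_i)$, so $u,v\in\mathrm{pa}(K)$ for some component $K\subseteq W_i$. This component misses $U$, because $u,v$ are non-adjacent in $M(U)$. It misses $W_{i-1}$, because $v\notin W_{i-1}$. Thus the union is not $W_i$. ∎

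### Correctness of Algorithm 1

By Lemma 15, the chain remains ancestral and is refined at most $p-1$ times.

Suppose that line 6 is reached while some block $B_i$ has a spurious edge. By Theorem 5, Proposition 7 and (S2), this is possible only if

$$t<\min\{s,\omega(\widehat{\mathcal G}_{B_i})\}.$$

In that case the algorithm does not stop. Hence any output has no spurious edge, and it is Markov equivalent to $\mathcal G$ by Proposition 4.

If line 6 is reached with $t=s$, the same inequality shows that there is no spurious edge. Then $\widehat{\mathcal G}$ is equivalent to $\mathcal G$, its blocks have clique number at most $s$, and the algorithm stops. So $t\le s$ throughout, and line 2 is executed at most $2p$ times. ∎

### Correctness of Algorithm 2 and Proof of Theorem 9

*The gap.* The diagonal entries of $(\Sigma_{UU})^{-1}$ are reciprocals of conditional variances, so they lie in $[1,\kappa]$. Hence $|\phi_{uv}(U)|\le\kappa$. If $U$ splits $u,v$, then $\phi_{uv}(U)=0$. If it does not, and $uv$ is an edge of $M(V)$, then $|\phi_{uv}(U)|\ge\lambda$. This covers all pairs when $U$ is ancestral, because $M(U)\subseteq M(V)$.

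*Estimation.* The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt{2\ln(2/\alpha)}$ and $\delta=\lambda/(16p\kappa)$. The bound on $n$ gives $(\sqrt p+x)/\sqrt n\le\delta/3$. So, with probability at least $1-\alpha$,

$$(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma.$$

Assume this event. Passing to principal submatrices and inverting shows that, for every $U$, the difference $(\hat\Sigma_{UU})^{-1}-(\Sigma_{UU})^{-1}$ lies between $\pm2\delta(\Sigma_{UU})^{-1}$. Its entries therefore have absolute value at most $2\delta\kappa=\eta/2$. After rounding,

$$|\hat\phi_{uv}(U)-\phi_{uv}(U)|\le\eta\quad\text{for all }u,v,U.$$

All splitting decisions in Algorithm 1 are therefore correct.

*The recursion.* We claim that $F(Q)$ is the set of total $\hat\gamma$-weights of the apart subfamilies of $\mathcal L$ whose subtrees lie in the branch rooted at $Q$. By Proposition 7, a family is apart exactly when its subtrees are disjoint. Either none of these subtrees contains $Q$, and each lies in the branch of a child. Or exactly one, $\mathcal T_L$, contains $Q$, and the others lie in the branches rooted at $\mathrm{out}(L)$. These are the two terms in line 2, and the claim follows by induction.

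*The decision.* An apart family has $r\le p-2$ members. Let $a$ be its total weight and $Y$ its union. By (2),

$$\big|\hat\phi_{uv}(W)-a-\phi_{uv}(W\setminus Y)\big|\le(2r+1)\eta<\lambda/2. \tag{8}$$

Since $uv$ is an edge of $M(V)$, the family passes the test in line 3 if and only if $W\setminus Y$ splits $u,v$. This proves (S1). Together with Theorem 5, it proves (S2).

*The cost.* Every value formed in line 2, including partial sums, is the weight of an apart family. It is a multiple of $\eta$, and by (8) its absolute value is at most $2\kappa+\lambda$. Each set thus has $O(p\kappa/\lambda)$ elements, and each sumset costs $(\kappa/\lambda)^2p^{O(1)}$ operations. A call forms at most $p(|\mathcal L|+1)$ sumsets, and there are $O(p^3)$ calls. Proposition 7 and $t\le s$ give the first bound.

For the second bound, let $q$ be the number of complete sets in $M(V)$. Every family $\mathcal K(Y)$ in the proof of Proposition 7 has at most $q$ members, and each candidate is checked against at most $q$ sets. The total cost is therefore at most $q^2p^{O(1)}(\kappa/\lambda)^2$.

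Each separation that defines a separation tree involves a partition of all of $V$, so it is a separation in $M(V)$. The tree is consequently a tree decomposition of $M(V)$. If its nodes have size at most $m$, every induced subgraph of $M(V)$ has a vertex of degree less than $m$. Hence $q\le p2^m$. ∎

### Correctness of Algorithm 3 and Proof of Theorem 10

A *short relation* is an equation $\sum_{h=0}^Nc_h\phi_{uv}(U_h)=0$, with sets $U_h\ni u,v$ and integers $|c_h|\le4^N$.

**Lemma 16.** *In the setting of Theorem 10, with probability at least $1-2^{-p}$, every short relation that holds for the drawn distribution holds throughout $\mathcal N(\mathcal G)$.*

**Proof.** Put $Z=\operatorname{adj}(\Theta)\,\Delta\operatorname{adj}(\Theta)^\top$. Its entries are polynomials of degree at most $2p-1$ in the parameters. By (1),

$$\phi_{uv}(U)=\frac{(\det\Theta)^2\operatorname{adj}(Z_{UU})_{uv}}{\det Z_{UU}}.$$

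The numerator and denominator have degree at most $2p^2$, and the denominator never vanishes on the parameter space. A short relation that fails somewhere in the model is thus equivalent to the vanishing of a nonzero polynomial of degree at most $2p^2(N+1)$. By the lemma of Schwartz (1980), it holds with probability at most $2p^2(N+1)2^{-3N^2}$.

There are at most $p^22^{(N+1)(p+2N+2)}$ short relations. Since $N\ge(p+1)^3$, the product of these two bounds is at most $2^{-p}$. ∎

Assume the event of Lemma 16. If $\phi_{uv}(U)=0$, this relation also holds for a faithful distribution, so $U$ splits $u,v$. All splitting decisions are therefore correct, and line 4 ensures (S1).

To prove (S2) for $t\le s$, let $W,u,v,D$ be as in Theorem 5, with $L_1,\dots,L_r\in\mathcal L$. By Proposition 7, $|\mathcal L|\le N$. Let $z^\circ$ be the indicator vector of $\{L_1,\dots,L_r\}$. By (2) we have $(1,z^\circ)\in\Lambda$, and this vector has norm $\sqrt{r+1}\le\sqrt p$.

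A lattice vector whose last nonzero basis coefficient has index $h$ has norm at least $\|b_h^*\|$. Hence the index $j$ in line 2 exists, and $z^\circ$ is feasible in line 3 with objective value $|D|$.

An LLL-reduced basis satisfies $\|b_h\|\le2^{(j-1)/2}\|b_j^*\|$ for $h\le j$ (Lenstra et al., 1982, Proposition 1.6). So each of $b_1,\dots,b_j$ has $\ell_1$-norm at most $2^{N/2}\sqrt{p(N+1)}\le4^N$. Such a vector $(y_0,y)$ gives the short relation

$$\Big(y_0-\sum_Ly_L\Big)\phi_{uv}(W)+\sum_Ly_L\,\phi_{uv}(W\setminus L)=0.$$

By Lemma 16, this relation holds throughout $\mathcal N(\mathcal G)$. By linearity, every feasible $z$ satisfies (3). Theorem 8 now gives

$$\sum_L|L|z_L=\sum_{y\in W}\ \sum_{L\ni y}z_L\ \ge\ |D|.$$

Thus $z^\circ$ is optimal. For any optimal $z$, the inner sum equals one on $D$ and zero outside $D$. Line 4 therefore returns $W\setminus D$, which proves (S2). Algorithm 1 consequently stops with $t\le s$ and a correct output.

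Finally, $\Sigma$ and all the weights have bit length polynomial in $p$ and $b$. Computing a basis of the integer solutions of a rational linear equation, reducing that basis, and solving a rational linear program all take polynomial time (Schrijver, 1986). Each of the $O(p^3)$ calls thus costs $(Nb)^{O(1)}$ bit operations. Together with Proposition 7, this gives the bound $(p^sb)^{O(1)}$. ∎
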